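# THE NUMBER OF ITERATIONS OF REGULARIZED ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each iteration of Regularized Orthogonal Matching Pursuit (ROMP) adds a group of columns whose correlations with the residual agree within a factor of two. How many iterations does this constraint force, and which group should be taken? We answer both questions for $T$-sparse signals under the usual hypothesis for ROMP, a restricted isometry constant at most $\delta\le c/\sqrt{\log T}$.

For every signal, with $n_j$ entries in its $j$-th nonempty dyadic band of magnitudes, exact recovery on the worst matrix takes on the order of $\sum_j(1+\log n_j/\log(1/\delta))$ iterations. A simple rule with overlapping windows attains this order, and no deterministic rule driven by the correlations improves it. We also find sharp constants in an asymptotic range that includes signal-to-noise ratios $R$ equal to any fixed positive power of $T$. There the standard maximum-energy rule takes $(\frac12+o(1))\log_2T\log_2R$ iterations in the worst case, however small $\delta>0$ is. The optimal count is smaller by the factor $\log_2(1/\delta)$, provided that this factor is $o(\log T)$ and $o(\log R)$.

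***Index Terms*—** Compressed Sensing, Regularized Orthogonal Matching Pursuit, Greedy Algorithm, Iteration Complexity, Restricted Isometry.

## 1. INTRODUCTION

Consider a signal $v\in R^n$ with at most $T$ nonzero entries, observed through
$$y=\Phi v+e,\qquad \|e\|_2\le\eta. \tag{1}$$
Recovery guarantees for this model are commonly stated in terms of the following constants [7].

**Definition 1.** *The restricted isometry constant $\delta_k$ of $\Phi$ is the least number such that*
$$(1-\delta_k)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_k)\|z\|_2^2$$
*for every $z$ with at most $k$ nonzero entries.*

Needell and Vershynin [1], [2] introduced ROMP. They proved that it recovers $v$ stably within $T$ iterations when the isometry constant is of order $1/\sqrt{\log T}$. Davenport and Wakin [4] simplified the noiseless analysis. The experiments in [1] take only a handful of iterations, but we know of no general bound for ROMP that is better than linear in $T$.

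More is known for methods that can discard columns. CoSaMP [5] reaches the noise level in $O(\log(\|v\|_2/\eta))$ iterations. Needell and Tropp also bound its iteration count through the dyadic bands occupied by the signal, and we borrow that way of describing a signal. Dai and Milenkovic [6] give logarithmic bounds for Subspace Pursuit on slowly decaying signals.

Nguyen and Tran [3] studied halting criteria for ROMP and stressed its speed, on experimental grounds. Their formulation has a freedom that the original lacks. The candidate columns are first *divided* into groups of comparable correlation, and the division is not specified. Division into singletons gives ordinary Orthogonal Matching Pursuit. Keeping the most energetic comparable set together gives the algorithm of [1]. This raises the question of the present paper: which division is fastest, and how fast is it?

Under the isometry condition (2) below, we determine the optimal order for every signal, among deterministic rules that depend on the matrix only through the observed correlations. The maximum-energy choice is not optimal. Its window can cut through two clusters of coefficients and take only half of each, and an arbitrarily small perturbation of the identity can make it do so repeatedly. A window with a safety margin avoids this.

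Section 2 collects notation and tools, and section 3 describes the algorithm. Section 4 recalls the known guarantee. Section 5 states the results, which are proved in section 6. Section 7 works out examples.

## 2. NOTATION AND MATRIX TOOLS

We write $\log$ for the logarithm to base 2, $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive absolute constants. The vector $z_{|Q}$ agrees with $z$ on $Q$ and vanishes elsewhere. Its *energy* is $\|z_{|Q}\|^2$. A set $Q$ is *comparable* for $z$ if $|z(i)|\le2|z(j)|$ for all $i,j\in Q$. The support of $v$ is $S$.

Throughout, $T\ge2$ and $\delta>0$, and the matrices satisfy
$$\delta_{3T}\le\delta\le\frac{10^{-3}}{\sqrt{\log T}}. \tag{2}$$
We abbreviate $\ell=\log T$ and $D=\log(1/\delta)$. The following estimates are standard [5].

**Proposition 1.** *If $U,V$ are disjoint and $|U\cup V|\le3T$, then*
$$\|\Phi_U^*\Phi_U-\mathrm{Id}\|\le\delta,\quad \|\Phi_U^*\Phi_V\|\le\delta,\quad \|\Phi_U^\dagger\Phi_V\|\le\frac{\delta}{1-\delta},\quad\|\Phi_U^\dagger\|\le\frac1{\sqrt{1-\delta}}.$$

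We also need a form of the Rademacher–Menshov inequality [8]. Its proof is in the appendix.

**Proposition 2.** *Let $p_1,\dots,p_q$ have disjoint supports, let $f_t=p_t+\dots+p_q$, and let $B$ be a matrix with $\|B\|\le\delta$. If no index belongs to more than $M$ of the sets $Y_1,\dots,Y_q$, then*
$$\sum_t\|(Bf_t)_{|Y_t}\|^2\le M(1+\log q)^2\delta^2\|f_1\|^2.$$

## 3. ALGORITHM

INPUT: The matrix $\Phi$, the measurements $y$, the sparsity $T$ and the noise bound $\eta\ge0$.

OUTPUT: A reconstructed signal $v^\sharp$.

PROCEDURE:

1. ***Initialize***: Put $t=0$, $I_0=\emptyset$, $v_0=0$ and $r_0=y$.
2. ***Identify***: Compute $u_t=\Phi^*r_t$. Let $J_t$ index its $T$ largest nonzero entries in magnitude, or all nonzero entries if there are fewer. Let $g_t$ be the maximum of $\|u_{t|Q}\|$ over comparable sets $Q\subset J_t$.
3. ***Stopping***: If $g_t\le200\eta$, put $N=t$ and return $v^\sharp=v_t$.
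4. ***Regularize***: Choose a nonempty set $J_t^0\subset J_t$ that is comparable for $u_t$.
5. ***Update***: Put $I_{t+1}=I_t\cup J_t^0$. Let $v_{t+1}$ be the least squares solution supported on $I_{t+1}$, and put $r_{t+1}=y-\Phi v_{t+1}$. Increase $t$ and return to step 2.

The stopping test looks at the best group, whereas the test in [3] looks at the whole residual. Our upper bounds refer to step 3. Our lower bounds do not depend on the stopping test.

A *rule* is a deterministic way of choosing $J_t^0$ from $u_0,\dots,u_t$. It is *efficient* if $\|u_{t|J_t^0}\|^2\ge g_t^2/3$ always holds. Here are three efficient rules.

- **Maximum energy** [1]. Take a set attaining $g_t$.
- **Division into runs.** Sort $J_t$ by magnitude and cut it into comparable runs, so that no two adjacent runs have a comparable union. Take the most energetic run. A comparable set meets at most three runs.
- **Overlapping windows with margin $\varepsilon\in(0,1/4]$.** Cut the real line into cells $C_k=[k(1-2\varepsilon),(k+1)(1-2\varepsilon))$. Let $W_k$ be the closed interval of length 1 with the same center as $C_k$. Find the $k$ whose *core* $\{i\in J_t:\log|u_t(i)|\in C_k\}$ has the most energy, and take
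$$J_t^0=\{i\in J_t:\log|u_t(i)|\in W_k\}.$$
A comparable set meets at most three cores, so the chosen core already has energy at least $g_t^2/3$.

The last rule is a regularization step in the sense of [3]: if $J_t$ is divided into $J_t^0$ and singletons, then $J_t^0$ is a most energetic group.

## 4. THE KNOWN GUARANTEE

For comparison we recall the main result of [2]. It is not used in our proofs.

**Theorem 1.** *Suppose $\delta_{4T}\le0.01/\sqrt{\log T}$. Run the maximum-energy rule for $T$ iterations, or until $2T$ columns have been selected. Then $\|v-v^\sharp\|\le104\sqrt{\log T}\,\|e\|$.*

Its proof shows that, above the noise level, at least half of every selected group is correct. This certifies one new support index per iteration. We keep that invariant, and measure progress by the energy removed from each band of the signal.

## 5. THE NUMBER OF ITERATIONS

### 5.1. With sparse signals

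For $j\in Z$, define the band $B_j$, its energy $e_j$ and its effective size $\kappa_j$ by
$$B_j=\{i:2^j\le|v(i)|<2^{j+1}\},\qquad e_j=\|v_{|B_j}\|^2,\qquad \kappa_j=\frac{e_j}{\max(4^j,\eta^2)}.$$
A band is *significant* if $\kappa_j\ge1$. Put
$$H_\delta(v,\eta)=\sum_{j:\,\kappa_j\ge1}\Big(1+\frac{\log\kappa_j}{\log(1/\delta)}\Big). \tag{3}$$
When $\eta=0$, every nonempty band is significant and $|B_j|\le\kappa_j<4|B_j|$.

An estimate is *$\sigma$-accurate* if, for every $k$, the $k$-th largest entry of its error is at most $\sigma/\sqrt k$ in magnitude. Euclidean error at most $\sigma$ implies $\sigma$-accuracy.

**Theorem 2.** *Assume (1) and (2). With any efficient rule the algorithm selects at most $2T$ columns, returns a $C\eta$-accurate estimate, and halts after*
$$N\le100\,H_{1/2}(v,\eta)$$
*iterations.*

The accuracy statement gives the familiar bound $\|v-v^\sharp\|\le C\sqrt{\log T}\,\eta$. It also gives $\|v-v^\sharp\|_1\le C\sqrt T\eta$ and $\|v-v^\sharp\|_\infty\le C\eta$, with no logarithm.

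The next two theorems identify the optimal count.

**Theorem 3.** *Assume (1) and (2). With overlapping windows of margin $1/4$,*
$$N\le C\,H_\delta(v,\eta).$$

**Theorem 4.** *Let $0<\delta\le10^{-3}/\sqrt{\log T}$ and $\eta\ge0$. For every $T$-sparse $v$ and every rule, there is a matrix satisfying (2) on which, with $e=0$, the estimate $v_t$ is not $\eta$-accurate for any $t<c\,H_\delta(v,2\eta)$.*

In particular, the optimal worst-case count for exact recovery has order $H_\delta(v,0)$, signal by signal. The rule in theorem 4 need not be efficient, and it may be designed with knowledge of $v$. Randomized rules are not covered.

We now turn to sharp constants. Fix $\eta>0$. The *worst-case count* of a rule is the largest $N$ over all matrices satisfying (2), of any dimensions, all $T$-sparse $v$ with $\|v\|\le R\eta$, and all $\|e\|\le\eta$.

**Theorem 5.** *Let $T,R\to\infty$ with $\log\log T=o(\log R)$ and $\log\log R=o(\log T)$. Let $\delta$ vary arbitrarily in $(0,10^{-3}/\sqrt{\log T}]$.*

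*(i) The worst-case count of the maximum-energy rule is*
$$(1+o(1))\,\frac{\log T\,\log R}{2}.$$

*Suppose in addition that $\log(1/\delta)=o(\min(\log T,\log R))$, and put*
$$N_*=\frac{\log T\,\log R}{2\log(1/\delta)}.$$

*(ii) Overlapping windows with fixed margin $\varepsilon$ have worst-case count at most $(1+C\varepsilon+o(1))N_*$.*

*(iii) For every rule there is an instance as above, with $e=0$, that needs at least $(1-o(1))N_*$ iterations to reach $\|v-v_t\|\le\eta\log T$.*

Thus the maximum-energy rule behaves as though $\delta$ were $1/2$. At the largest $\delta$ allowed by (2), the optimal count is asymptotic to $\log T\log R/\log\log T$. This exceeds the $O(\log R)$ count of CoSaMP by an unbounded factor.

### 5.2. With compressible signals

**Corollary 1.** *Assume (2). Suppose the $i$-th largest entry of $v$ has magnitude at most $R_0i^{-1/p}$, where $0<p<1$. Run the algorithm with $\eta\ge\|e\|+C_pR_0T^{1/2-1/p}$, for a suitable constant $C_p\ge1$. Every efficient rule halts after $O_p(\log^2T)$ iterations with*
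$$\|v-v^\sharp\|\le C\sqrt{\log T}\,\eta,\qquad\|v-v^\sharp\|_1\le C\sqrt T\eta.$$
*Overlapping windows of margin $1/4$ need $O_p(\log T+\log^2T/\log(1/\delta))$ iterations.*

*Proof.* Let $z$ be $v$ with its $T$ largest entries removed. By [5, Proposition 3.5],
$$\|\Phi z\|\le\sqrt{1+\delta}\,\big(\|z\|+\|z\|_1/\sqrt T\big)\le C_pR_0T^{1/2-1/p}.$$
Apply theorems 2 and 3 to $v-z$ with noise $e+\Phi z$. A significant band satisfies $\eta/(2\sqrt T)\le2^j\le R_0$. So there are $O_p(\log T)$ such bands, each with $\kappa_j<4T$. Finally, $\|z\|\le\eta$ and $\|z\|_1\le\sqrt T\eta$. □

## 6. PROOFS OF THEOREMS 2 TO 5

### 6.1. Theorem 2

Let $x_t=v_{|S\setminus I_t}$ be the part of the signal still missing, and put $w_t=u_t-x_t$. Call a set *admissible* at time $t$ if it is disjoint from $I_t$ and has at most $T$ indices outside $S$. Since $u_t$ vanishes on $I_t$, the set $J_t$ is admissible. Let $\Delta_t$ be the largest norm of $w_t$ on an admissible set.

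With $P_t$ the orthogonal projector onto the range of $\Phi_{I_t}$, we have
$$w_t=(\Phi^*\Phi-\mathrm{Id})x_t-\Phi^*P_t\Phi x_t+\Phi^*(\mathrm{Id}-P_t)e. \tag{4}$$
Suppose $|I_t\setminus S|\le T$. By proposition 1, on an admissible set the three terms have norms at most $\delta\|x_t\|$, $2\delta^2\|x_t\|$ and $2\eta$. Hence
$$\Delta_t\le2\delta\|x_t\|+2\eta. \tag{5}$$

Parts (a) and (c) of the next lemma follow the arguments of [1], [2].

**Lemma 1.** *For an efficient rule and $t\le N$, we have $|I_t\setminus S|\le|I_t\cap S|$, and:*

*(a) $\|u_{t|J_t}\|\le\sqrt{3\ell}\,g_t$, $\ \|x_t\|\le2\sqrt\ell\,g_t+3\eta$, and $\|x_{t|J_t^c}\|\le2\Delta_t$.*

*(b) $\|x_{t|B_j}\|\le(3/\sqrt2)g_t+5\Delta_t$ for every $j$.*

*If $t<N$, then also:*

*(c) $\|x_t\|\le3\sqrt\ell\,g_t$, $\ \Delta_t\le g_t/50$, and at least half of $J_t^0$ lies in $S$. In particular $\|x_{t|B_j}\|\le3g_t$.*

*(d) $\|v_{|J_t^0}\|\ge g_t/2$. With $m_t=\max_{i\in J_t^0}|u_t(i)|$, some band with $m_t/8\le2^j\le2m_t$ satisfies $\|v_{|J_t^0\cap B_j}\|\ge g_t/4$.*

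*Proof.* We use induction on $t$. Part (c) at earlier times gives $|I_t\setminus S|\le|I_t\cap S|\le T$, so (5) applies.

(a) The entries of $J_t$ exceeding $\|u_t\|_\infty/\sqrt T$ in magnitude form at most $\lceil\ell/2\rceil$ comparable sets. The others have total energy at most $\|u_t\|_\infty^2\le g_t^2$. This gives the first bound. By the choice of $J_t$,
$$\|u_{t|J_t}\|\ge\|u_{t|S\setminus I_t}\|\ge\|x_t\|-\Delta_t,$$
and (5) gives the second bound. The first of these inequalities also yields $\|u_{t|S\setminus J_t}\|\le\|u_{t|J_t\setminus S}\|\le\Delta_t$, which gives the third.

(b) The part of $x_t$ outside $J_t$ has norm at most $2\Delta_t$. The part where $|w_t(i)|>|x_t(i)|/3$ has norm at most $3\Delta_t$. On the remaining unselected indices of $B_j$, the magnitudes of $u_t$ vary by a factor at most 4. These indices therefore form two comparable subsets of $J_t$, and on them $|x_t(i)|\le\frac32|u_t(i)|$.

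(c) The first two bounds follow from (a), (2), (5) and $g_t>200\eta$. If more than half of $J_t^0$ lay outside $S$, comparability would put at least a fifth of its energy there. Then $\Delta_t\ge g_t/\sqrt{15}$, a contradiction.

(d) Remove from $J_t^0$ the indices with $|w_t(i)|>|u_t(i)|/2$. On the rest, $v$ has norm at least $g_t/\sqrt3-3\Delta_t\ge g_t/2$. Its magnitudes there lie in $[m_t/4,3m_t/2]$, which meets at most four bands. □

We *charge* iteration $t$ to one band supplied by (d). Just before a charge, the energy of $x_t$ in that band lies between $\max(4^j,\eta^2)$ and $9g_t^2$. In particular the band is significant. The iteration removes at least $g_t^2/16$, hence at least $1/144$ of that energy. So $B_j$ receives at most $1+144\ln\kappa_j\le100(1+\log\kappa_j)$ charges. This proves the bound on $N$. The bound $|I_N|\le2T$ is contained in lemma 1.

At time $N$ we have $g_N\le200\eta$. Part (a) and (5) give $\Delta_N\le3\eta$, and then (b) shows that every band of $x_N$ has energy at most $C\eta^2$. Summing over bands, at most $C\eta^2/\theta^2$ entries of $x_N$ have magnitude at least $\theta$, for each $\theta>0$. Off $I_N$ the error equals $x_N$. On $I_N$ it has norm
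$$\|\Phi_{I_N}^\dagger(\Phi x_N+e)\|\le2\delta\|x_N\|+2\eta\le3\eta.$$
So the estimate is $C\eta$-accurate. □

### 6.2. Theorem 3

In a single iteration, the perturbation $\delta\|x_t\|$ can be a fixed fraction of $g_t$. To gain the factor $D$, we show that it is much smaller on the relevant indices in most iterations.

Let $x_t'$ be the part of $x_t$ in significant bands, and put $\rho_t=\|x_t'\|$. Every other nonempty band has energy below $\eta^2$. At most $\ell/2+2$ such bands meet $[\eta/\sqrt T,\eta)$, and smaller entries have total energy at most $\eta^2$. Thus $\|x_t-x_t'\|\le2\sqrt\ell\,\eta$. By (4), for $t<N$ and admissible $\Omega$,
$$w_t=w_t'+w_t'',\qquad w_t'=(\Phi^*\Phi-\mathrm{Id})x_t',\qquad\|w''_{t|\Omega}\|\le\delta g_t+3\eta. \tag{6}$$

Consider $q$ consecutive iterations starting at $s$, and sets $Y_t\subset S\cup I_N$ that cover each index at most $M$ times. Proposition 2, applied to $\Phi^*\Phi-\mathrm{Id}$ restricted to $S\cup I_N$, gives
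$$\sum_t\|w'_{t|Y_t}\|^2\le M(1+\log q)^2\delta^2\rho_s^2. \tag{7}$$
Lemma 1(c) and (d) also give
$$\sum_{s\le t<N}g_t^2\le16\rho_s^2,\qquad g_t\le12g_s\quad(s\le t<N). \tag{8}$$

For $\delta\le\lambda<1$, split the iterations into *$\lambda$-epochs*. An epoch starting at $s$ has *level* $G=g_s$ and continues as long as $g_t\ge\lambda G$. Successive levels fall by a factor at least $1/\lambda$. By lemma 1(c) and (d), the length $q$ of an epoch satisfies
$$q\le36\ell/\lambda^2\le\delta^{-4}. \tag{9}$$

Call $i\notin I_t$ *faithful* at time $t$ if $u_t(i)$ and $v(i)$ are nonzero and the logarithms of their magnitudes differ by at most $\varepsilon/2$. Since $1-2^{-\varepsilon/2}\ge\varepsilon/4$, every other $i\notin I_t$ satisfies
$$\max(|u_t(i)|,|v(i)|)\le(4/\varepsilon)|w_t(i)|. \tag{10}$$

So far the rule was any efficient one. Now take overlapping windows. An iteration is a *repeat* if its cell was already chosen in the same epoch.

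**Lemma 2.** *Let $\delta\le\varepsilon/250$. Consider an epoch, or an initial part of one, that starts at $s$, has $g_t\ge50\eta/\varepsilon$ throughout, and uses $F$ distinct cells. Then*
$$\sum_{t\text{ a repeat}}g_t^2\le C\varepsilon^{-2}\big(\delta^2D^2\rho_s^2+\eta^2F\big). \tag{11}$$

*Proof.* Let $V_k$ consist of the $i\in S$ for which $\log|v(i)|$ is within $\varepsilon/2$ of $C_k$. Each index lies in at most two of these sets. If cell $k$ is first chosen at time $t_k$, let $Z_k=V_k\setminus I_{t_k+1}$ be what that visit leaves behind.

Let $t$ be a repeat of cell $k$, with core $Q_t$. The indices of $Q_t\setminus V_k$ are unfaithful, and $Q_t\cap V_k\subset Z_k$. By (10),
$$g_t/\sqrt3\le\|u_{t|Q_t}\|\le\|v_{|Q_t\cap Z_k}\|+(4/\varepsilon)\|w_{t|Q_t}\|.$$
The hypotheses give $(4/\varepsilon)(\delta g_t+3\eta)\le0.256\,g_t$. So (6) yields
$$0.3\,g_t\le\|v_{|Q_t\cap Z_k}\|+(4/\varepsilon)\|w'_{t|Q_t}\|.$$
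The cores $Q_t$ are disjoint. Squaring, summing, and using (7) and (9), we get
$$\sum_{t\text{ a repeat}}g_t^2\le C\sum_k\|v_{|Z_k}\|^2+C\varepsilon^{-2}\delta^2D^2\rho_s^2. \tag{12}$$

It remains to bound the energies of the $Z_k$. The indices of $Z_k$ that are unfaithful at time $t_k$ contribute at most $16\varepsilon^{-2}\|w_{t_k|Z_k}\|^2$. By (6)–(9), the sum of these terms is bounded by the right side of (11).

A faithful $i\in Z_k$ has $\log|u_{t_k}(i)|\in W_k$ but was not selected, so $i\notin J_{t_k}$. Let $b_k=2^{\max W_k}$. By lemma 1(a), (6) and (8), these indices have energy at most
$$\min\big(4\Delta_{t_k}^2,\,Tb_k^2\big)\le\min\big(C\delta^2\rho_s^2,\,Tb_k^2\big)+C\eta^2.$$
If such an index exists, then $|J_{t_k}|=T$ and
$$b_k\le2\|u_{t_k|J_{t_k}}\|/\sqrt T\le2\rho_s/(\delta\sqrt T).$$
The $b_k$ form a geometric sequence of ratio at least $\sqrt2$. Only $O(D)$ of them lie between $\delta\rho_s/\sqrt T$ and this upper bound, and the smaller ones contribute a geometric series. The faithful indices therefore contribute at most $CD\delta^2\rho_s^2+C\eta^2F$ in total. Substitution in (12) finishes the proof. □

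To prove theorem 3, take $\varepsilon=1/4$ and $\lambda=\sqrt\delta$. Lemma 2 applies to every epoch. In an epoch of level $G$ we have $g_t^2\ge\max(\delta G^2,\eta^2)$, and $\delta D^2\le C$. So its length is at most $C(F+\rho_s^2/G^2)$.

By lemma 1(d), a given band can be charged by visits to only a bounded number of cells. A band charged in this epoch has $e_j\ge\delta G^2/16$. A band on which $x_s$ is nonzero has $\max(4^j,\eta^2)\le9G^2$, and its remaining energy is at most $\min(9G^2,e_j)$. Consequently
$$F+\frac{\rho_s^2}{G^2}\le C\sum_{\substack{j:\ \kappa_j\ge1\\ \max(4^j,\eta^2)\le9G^2}}\min\Big(1,\frac{16e_j}{\delta G^2}\Big).$$

Fix $j$ and sum over epochs. The squared levels fall by a factor at least $1/\delta$. Hence at most $3+(\log\kappa_j)/D$ of them lie between $\max(4^j,\eta^2)/9$ and $16e_j/\delta$. The larger ones contribute a geometric series with sum at most 2. Summing over $j$ gives $N\le CH_\delta(v,\eta)$. □

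### 6.3. Theorem 4

We first build matrices whose correlation vectors can be prescribed.

**Lemma 3.** *Let $A_1,A_2,\dots$ be disjoint nonempty subsets of $S$, and let $Q_1,Q_2,\dots$ be disjoint subsets of $S$. Let $d_k$ be supported on $Q_k$. Suppose $\|v_{|Q_k}\|\le\|v_{|A_k}\|$ and $\|d_k\|\le(\delta/4)\|v_{|A_k}\|$. Put*
$$E=\sum_k\frac{d_k\,(v_{|A_k})^*}{\|v_{|A_k}\|^2}.$$
*There is a positive diagonal matrix $\Lambda$ such that $\Phi=\Lambda^{1/2}(\mathrm{Id}+E)^*$ has the following properties.*

- *$\|\Phi^*\Phi-\mathrm{Id}\|\le\delta$.*
- *Suppose $I$ contains $A_k$ whenever it meets $Q_k$. Then the least squares residual $r$ of $y=\Phi v$ on $I$ satisfies $\Phi^*r=x+Ex$, where $x=v_{|I^c}$.*

*Proof.* Put $\gamma=\delta/4$. Disjointness gives $\|E\|\le\gamma$. On $A_k$ we have $(\mathrm{Id}+E)^*v=(1+\alpha_k)v$, where $\alpha_k=\langle d_k,v\rangle/\|v_{|A_k}\|^2$ and $|\alpha_k|\le\gamma$. Let $\Lambda$ equal $(1+\alpha_k)^{-1}$ on $A_k$ and 1 elsewhere. Then $y=\Lambda^{-1/2}v$. The spectrum of $\Phi^*\Phi$ lies in
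$$\Big[\frac{(1-\gamma)^2}{1+\gamma},\frac{(1+\gamma)^2}{1-\gamma}\Big]\subset[1-\delta,1+\delta].$$
By the hypothesis on $I$, the columns of $\Phi_I$ are supported on $I$. They are independent, so they span all vectors supported on $I$. Hence $r=\Lambda^{-1/2}x$ and $\Phi^*r=(\mathrm{Id}+E)x$. □

The next lemma fixes the matrix while the rule is running, in the manner of a resisting oracle [9].

**Lemma 4.** *Consider a family of subsets of $S$, called groups, each comparable for $v$. Suppose magnitudes in different groups differ by a factor greater than 2. Let $\sigma\ge0$. For a group of size $h$ and least magnitude $b$, assume $hb^2>\sigma^2$ and put $\nu=hb^2/\max(b^2,\sigma^2)$. For every rule there is a matrix satisfying (2) on which, with $e=0$, reaching $\sigma$-accuracy takes at least*
$$\sum_{\text{groups}}\max\Big(1,\frac{\log\nu}{2D+8}-3\Big) \tag{13}$$
*iterations.*

*Proof.* The matrix is block diagonal, with one block for each group and the identity elsewhere. The least squares problems then decouple.

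Put $\beta=\delta^2/256$, so that $\log(1/\beta)=2D+8$. For a group of size $h$, let $K=\lfloor\log h/\log(1/\beta)\rfloor-2$. If $K<1$, use the identity block and call the group *active* forever.

If $K\ge1$, the group is active until $K$ iterations have selected indices from it. We call these iterations its *visits*. Initially, declare $\lceil\beta h\rceil$ of its indices hidden. While the group is active, report $u_t(i)=0$ on its hidden and selected indices, and $u_t(i)=v(i)$ on the others, which we call visible. Only visible indices can be selected. If the $k$-th visit selects the subset $A_k$ of the group, make a set $Q_k$ of $\lfloor\beta|A_k|\rfloor$ hidden indices visible.

After $k$ visits, let $h_k$ indices be unselected and $z_k$ be hidden. By induction,
$$\beta h_k\le z_k\le\beta h_k+k+1.$$
In particular there are always enough hidden indices to release, and $h_{k+1}\ge z_k\ge\beta h_k$. Thus
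$$h_k\ge\beta^kh\qquad(k\le K). \tag{14}$$
Also $\beta h_K\ge1/\beta\ge\ell\ge K+1$, so $z_k\le2\beta h_k$ for $k\le K$.

After the $K$-th visit, let $A_{K+1}$ be the visible indices and $Q_{K+1}$ the hidden ones. Then $|Q_k|\le4\beta|A_k|$ for all $k\le K+1$. Comparability gives
$$\|v_{|Q_k}\|\le4\sqrt\beta\,\|v_{|A_k}\|=(\delta/4)\|v_{|A_k}\|.$$
Fix the block by lemma 3 with $d_k=-v_{|Q_k}$, and report its true correlations from then on.

At every earlier time, each $A_k$ was either wholly selected or wholly unselected. In the second case $Q_k$ was still hidden, hence unselected. By lemma 3, the earlier reports were therefore the true correlations of this block. Continue until $u_t=0$. All blocks are fixed by then, because an active group with $K\ge1$ always has visible indices. Since the rule is deterministic, it makes the same choices on the completed matrix.

No iteration visits two active groups, because their nonzero correlations are not comparable. A $\sigma$-accurate estimate leaves at most $\sigma^2/b^2$ indices of a group unselected. So each group needs at least one visit while active. By (14), it needs at least the smaller of $K$ and $\log(hb^2/\sigma^2)/\log(1/\beta)$ such visits. This proves (13). □

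To prove theorem 4, consider the bands that are significant at noise level $2\eta$. Keep those with even $j$ or those with odd $j$, whichever contribute more to $H_\delta(v,2\eta)$. They satisfy the separation hypothesis of lemma 4. Take $\sigma=\eta$. Each kept band has $hb^2>e_j/4\ge\eta^2$ and $\nu\ge\kappa_j/4$. Since $2D+8\le3D$, the sum (13) is at least $cH_\delta(v,2\eta)$. □

The matrices constructed here are square. The columns outside $S$ may be replaced by any matrix satisfying (2) whose range is orthogonal to that of $\Phi_S$. This changes no correlation and gives underdetermined examples.

### 6.4. Theorem 5

Put $a=\log R$, and for $z\ge0$ define
$$\psi(z)=\min(\ell,2z)+\min(0,2a-2z).$$
Its positive part is a trapezoid supported on $[0,a+\ell/2]$, with area $a\ell$.

Fix a small $\varepsilon>0$. In the upper bounds we may stop counting at the first $t$ with $g_t\le50\eta/\varepsilon^2$. Indeed, by lemma 1(a) and (d), only $O_\varepsilon(\ell)$ iterations can follow, which is negligible in both (i) and (ii). Also $g_0\le2R\eta$ if $N>0$. So the number of $\lambda$-epochs is at most
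$$1+\frac{a+1}{\log(1/\lambda)}. \tag{15}$$

***Upper bound in (i).*** Use epochs with $\lambda=1/2$. In an epoch of level $G$ we have $G/2\le g_t\le12G$. Each band starts with energy at most $9G^2$ and loses at least $G^2/64$ per charge, so it is charged a bounded number of times. Put
$$Y_t=J_t^0\cup\{i\notin I_t:m_t/8\le|v(i)|\le8m_t\}.$$
By lemma 1(d), these sets have bounded overlap within the epoch. Call iteration $t$ *clean* if
$$\|w_{t|Y_t}\|\le\varepsilon^2g_t\qquad\text{and}\qquad m_t>16\sqrt{3\ell}\,g_t/\sqrt T. \tag{16}$$

By (7), (9) and (2), the sum of $\|w'_{t|Y_t}\|^2$ over the epoch is $O(G^2\log^2\ell)$. For large $T$, (6) gives $\|w''_{t|Y_t}\|\le\varepsilon^2g_t/2$. So the first condition fails $O_\varepsilon(\log^2\ell)$ times per epoch. Since $m_t\ge g_t/\sqrt T$, failures of the second condition are charged to $O(\log\ell)$ bands, and hence occur $O(\log\ell)$ times per epoch. By (15), all but $o(a\ell)$ iterations are clean.

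We count clean iterations with a potential. For $\theta\in[0,1)$ define the shells
$$E_j^\theta=\{i\in S:j+\theta\le\log|v(i)|<j+\theta+1-\varepsilon\}.$$
With $\tau_j=\varepsilon\max(4^j,\eta^2)$, put
$$\Psi_t=\int_0^1\sum_j\ln\Big(1+\frac{\|x_{t|E_j^\theta}\|^2}{\tau_j}\Big)\,d\theta.$$
This quantity is nonnegative and nonincreasing. A nonempty shell has $z=\log(R\eta)-j\ge0$, and its energy is at most $\min(R^2\eta^2,16T4^j)$. Its term in $\Psi_0$ is therefore at most $\ln(1+16\varepsilon^{-1}2^{\psi(z)})$. Summing over $j$ gives
$$\Psi_0\le a\ell\ln2+O_\varepsilon(a+\ell). \tag{17}$$

Let $t$ be clean, and let $U$ be the faithful part of $J_t^0$. By (10) and (16), both $u_t$ and $v$ have norm at most $4\varepsilon g_t$ on the unfaithful part of $Y_t$. Since $\|u_{t|J_t^0}\|=g_t$, we get $\|v_{|U}\|\ge(1-5\varepsilon)g_t$. On $U$, the numbers $\log|v(i)|$ lie in an interval of length $1+\varepsilon$. So for each $\theta$, the set $U$ meets at most two shells.

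Consider such a shell. Its unselected part lies in $Y_t$, and its faithful indices are comparable for $u_t$. They also belong to $J_t$: they have $|u_t(i)|>m_t/16$, while entries outside $J_t$ have magnitude at most $\sqrt{3\ell}\,g_t/\sqrt T$. By the maximality of $g_t$, the norm of $x_t$ on the shell is at most $(1+5\varepsilon)g_t$. Since the shell meets $U$, we also have $\tau_j\le2\varepsilon g_t^2$. Thus its energy plus $\tau_j$ is at most
$$\mu=\big((1+5\varepsilon)^2+2\varepsilon\big)g_t^2.$$

Let $\mu_1(\theta),\mu_2(\theta)$ be the energies of $v_{|U}$ in the two shells, with zero for a missing shell. Each index of $S$ lies in some shell for a fraction $1-\varepsilon$ of the values of $\theta$. Hence $\int_0^1(\mu_1+\mu_2)\,d\theta\ge(1-11\varepsilon)g_t^2$. By convexity,
$$\begin{aligned}\Psi_t-\Psi_{t+1}&\ge\int_0^1\Big[-\ln\Big(1-\frac{\mu_1}\mu\Big)-\ln\Big(1-\frac{\mu_2}\mu\Big)\Big]d\theta\\&\ge-2\ln\Big(1-\frac{(1-11\varepsilon)g_t^2}{2\mu}\Big)\ \ge\ \ln4-C\varepsilon.\end{aligned}$$
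With (17) this gives $N\le(\frac12+C\varepsilon+o(1))a\ell$. Now let $\varepsilon\to0$.

***Proof of (ii).*** Here $\varepsilon\in(0,1/4]$ is the margin. Use $\lambda=\delta D^2$, and note that $D\to\infty$. By (15) there are at most $(1+o(1))a/D$ epochs.

In an epoch of level $G$, the largest magnitude in a chosen core lies between $\lambda G/\sqrt{3T}$ and $12G$. Therefore
$$F\le\frac{\ell/2+D+C}{1-2\varepsilon}\le(1+C\varepsilon+o(1))\frac\ell2.$$
We have $\rho_s^2\le9\ell G^2$ and $g_t\ge\max(\lambda G,50\eta/\varepsilon^2)$. By lemma 2, the number of repeats is at most
$$C\varepsilon^{-2}\big(\ell/D^2+\varepsilon^4F\big)=o(\ell)+C\varepsilon^2F.$$
Multiplying the length of an epoch by the number of epochs proves (ii).

***Signals for the lower bounds.*** Let $d\in\{1,2\}$, $L=a+\ell+1$ and $\sigma=\ell\eta$. For the points $z_k=(d+\varepsilon)k$ in $[0,a+\ell/2]$, put
$$b_k=R\eta\,2^{-z_k},\qquad h_k=\lfloor\min(T,4^{z_k})/L\rfloor.$$
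Then $\sum h_k\le T$ and $\sum h_kb_k^2\le R^2\eta^2$. Keep only the $k$ with $2^{\psi(z_k)}>32L\ell^2$. For these,
$$\nu_k:=h_k\min(1,b_k^2/\sigma^2)\ge\frac{2^{\psi(z_k)}}{2L\ell^2}>16.$$
The hypotheses give $L\log L=o(a\ell)$. Comparing the sum with the area of the trapezoid,
$$\sum_k\log\nu_k\ge\frac{a\ell}{d+\varepsilon}-o(a\ell). \tag{18}$$

***Proof of (iii).*** Take $d=1$, and let $v$ have $h_k$ entries equal to $b_k$. Lemma 4 and (18) give at least
$$\frac{a\ell/(1+\varepsilon)-o(a\ell)}{2D+8}-3L$$
iterations. Here $L=o(a\ell/D)$, and $\varepsilon$ is arbitrary.

***Lower bound in (i).*** We first describe one block, with parameters $b>0$ and an integer $m\ge0$. It consists of disjoint sets $\Gamma_m,\dots,\Gamma_0$. On $\Gamma_i$ the signal has $4\cdot2^i$ *low* entries equal to $b$ and $2^i$ *high* entries equal to $2b$.

Choose $0<\xi\le\delta/4$ so small that $(1+\xi)^2(2^m-1)<2^m$. Apply lemma 3 with $A_i=\Gamma_i$ and $Q_i=\Gamma_{i-1}$ for $1\le i\le m$. Let $d_i$ equal $-\xi v$ on the low entries of $Q_i$ and $+\xi v$ on its high entries.

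Suppose exactly $\Gamma_m,\dots,\Gamma_{i+1}$ have been selected. The correlations are then $b$ and $2b$ on $\Gamma_i$. On $\Gamma_{i-1},\dots,\Gamma_0$ they are $(1-\xi)b$ and $2(1+\xi)b$. The set $\Gamma_i$ is comparable and has energy $8\cdot2^ib^2$. A comparable set that meets one of the later sets contains only low entries or only high entries. Its energy is at most
$$4b^2\big(2^i+(1+\xi)^2(2^i-1)\big)<8\cdot2^ib^2.$$
So within this block the maximum-energy rule selects $\Gamma_m,\Gamma_{m-1},\dots$, one per iteration.

Now take $d=2$. For each retained $k$, use a block with $b=b_k$ and with $2^m$ the largest power of 2 not exceeding $h_k/16$. It has at most $h_k$ entries and energy at most $h_kb_k^2$. Since $b_k/b_{k+1}>4$, no comparable set meets two blocks when $\xi$ is small enough.

After $i\le m$ selections in a block, its unselected energy is at least $2^{m-i}b_k^2$. Reaching error $\sigma$ therefore takes at least $\log\nu_k-5$ selections in that block. By (18), the total is at least $a\ell/(2+\varepsilon)-o(a\ell)$. By theorem 2, the error at halting is at most $C\sqrt\ell\,\eta\le\sigma$ for large $T$, so this bounds $N$ from below. Letting $\varepsilon\to0$ completes the proof. □

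## 7. EXAMPLES

The following counts are for exact recovery without noise. They follow from the theorems and involve no simulation.

For a signal with $T$ entries equal to $\pm1$, as in the experiments of [3], we have $H_\delta(v,0)=1+\log T/\log(1/\delta)$. At $\delta=10^{-3}/\sqrt{\log T}$, the best rule takes $\Theta(\log T/\log\log T)$ iterations on its worst matrix.

For $v(i)=i^{-1/p}$, $1\le i\le T$, with $p>0$ fixed, there are $\Theta_p(\log T)$ bands. A fixed proportion of them contain at least $c_p\sqrt T$ entries. At the same $\delta$, the optimal count is $\Theta_p(\log^2T/\log\log T)$, while CoSaMP identifies the support in $O_p(\log T)$ iterations.

Finally, one block from section 6.4 is a signal with $T=5(2^{m+1}-1)$ nonzero entries, all equal to 1 or 2. With the identity matrix, the maximum-energy rule recovers it in one iteration. There are matrices arbitrarily close to the identity on which that rule takes exactly $m+1$ iterations. Overlapping windows of margin $1/4$ take a bounded number on every matrix satisfying (2) with $\delta\le1/T$.

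## 8. APPENDIX

We prove proposition 2. For each integer $0\le h\le\log q$, cut $\{1,\dots,q\}$ into consecutive blocks of length $2^h$, starting from the right and discarding an incomplete block. For a block $X$, put $p_X=\sum_{t\in X}p_t$.

The binary expansion of $q-t+1$ writes $\{t,\dots,q\}$ as a disjoint union of at most $1+\log q$ blocks. By the Cauchy–Schwarz inequality,
$$\|(Bf_t)_{|Y_t}\|^2\le(1+\log q)\sum_X\|(Bp_X)_{|Y_t}\|^2,$$
where the sum runs over all blocks. Summing over $t$ gives at most $M(1+\log q)\delta^2\sum_X\|p_X\|^2$. The blocks of any one length contribute at most $\|f_1\|^2$ to the last sum, and there are at most $1+\log q$ lengths. □
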